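# Estimating the conditional extreme-value index from arbitrarily short follow-up in a diffusion model with a baseline marker

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a study of limited duration, the right tail of the survival time may be completely censored. We show that a covariate recorded at entry can make up for the missing follow-up. In our model, the hazard is an unknown function of a marker which moves as an unknown elliptic diffusion on a torus of arbitrary dimension. The time scale has one unknown parameter, and all three domains of attraction occur. The marker is observed only at time zero. We assume that the design and the censoring are smooth, and that the true coefficients are real-analytic or satisfy a generic rank condition. The extreme-value index is then estimated at rate $n^{-1/2}$ for any fixed length of follow-up, even when the dynamics of the marker are not identifiable. If the model is an $\alpha$-Hölder function of $d$ further covariates, the rate is $n^{-\alpha/(2\alpha+d)}$. We also estimate conditional extreme quantiles uniformly in their level, and prove asymptotic normality under the rank condition. An analytic example in dimension at least four shows that no polynomial rate can hold locally uniformly when the marker is not recorded.

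**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62M05, 62N01, 62N02.

**Keywords:** Extreme-value index, random covariate, right-censoring, insufficient follow-up, killed diffusion, inverse problem.

## 1 Introduction

How long can the most resistant patients survive a disease? Extreme value theory answers such questions by extrapolation, guided by the extreme-value index $\gamma$ of the survival time $Y$. This index is positive in the Fréchet domain of attraction, zero in the Gumbel domain and negative in the Weibull domain.

In practice $Y$ is right-censored by a time $C$. Einmahl et al. [8] estimate $\gamma$ in this situation, and Bladt and Rodionov [6] develop a general theory based on Kaplan–Meier integrals. Stupfler [22] allows for a random covariate in all three domains, and Bladt and Øhlenschlæger [5] treat Kaplan–Meier integrals with covariates in the Fréchet domain. These methods need uncensored observations far in the tail of $Y$. When the endpoint of $C$ is smaller than that of $Y$ there are none, and this completely censored situation is excluded in [22]. Yet it is the usual one in a study of limited duration. The application in [22], for instance, estimates survival times of 13 to 16 years from patients diagnosed with AIDS before July 1991, when the disease had been known for ten years.

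Insufficient follow-up has been studied in cure models by Escobar-Bach and Van Keilegom [10] and Beirlant et al. [4]. For a fixed follow-up, the conditional index estimator of [10] converges to an approximation of the index, which becomes exact only as the follow-up tends to infinity. One may instead assume that the survival function is analytic, but analytic continuation is unstable. Brown and Grabovsky [7] show that, for completely monotone functions, an error $\epsilon$ on $[0,\tau]$ can become $\epsilon^{(2/\pi)\arcsin(\tau/t)+o(1)}$ at time $t>\tau$. This exponent vanishes in the tail.

Our goal is to show that covariates can remove this instability. A patient who has survived for a long time is in some state of health, and other patients entered the study in that same state. If the state is Markovian, their early mortality is informative about the late mortality of the first patient. The difficulty is that the state is recorded only at entry, so its transitions are never seen.

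We use a nonparametric version of the mortality model of Woodbury and Manton [23], in which the hazard is a function of a diffusing marker; see also Yashin and Manton [24], Aalen and Gjessing [1] and Steinsaltz and Evans [21]. A one-parameter time change, of the kind used by Albrecher and Bladt [2] for phase-type laws, produces all three domains of attraction. The marker lives on a torus of any dimension, and its drift, its diffusion matrix and its effect on the hazard are unknown.

Our main result is that, at every real-analytic model and at generic smooth models, the error in $\gamma$ is at most a constant times the error in the conditional survival function on $[0,\tau]$. This holds for every $\tau>0$, and in a norm weak enough to be estimated at the parametric rate when the design and the censoring are smooth. We assume much more about $Y$ than [22] does. In return we assume nothing about the tail of $C$, and the rate involves neither a second-order parameter nor the dimension of the marker.

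Several related inverse problems have been studied. Gobet et al. [13] and Nickl [19] estimate a diffusion from repeated observations of its state. Katz et al. [16] recover eigenvalues of one-dimensional operators by exponential fitting. Our rank condition follows the idea, used by Bal and Uhlmann [3], of reading the coefficients of an equation from the derivatives of its solutions. For analytic models we dispense with this condition by a finite generation argument, in the spirit of the use of Bautin ideals by Françoise and Yomdin [11].

Section 2 describes the model and Section 3 the estimators. The main results are stated in Section 4. Section 5 shows what is lost without the marker. Proofs are given in Section 6.

## 2 Framework

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^m$, $m\ge1$, with its uniform probability measure $dx$ and the associated pairing $\langle\cdot,\cdot\rangle$. Let $(X_i,Z_i,Y_i,C_i)$, $1\le i\le n$, be independent copies of $(X,Z,Y,C)$. Here $X\in\mathbb T$ is the marker at entry, and $Z\in\mathbb R^d$, $d\ge0$, collects fixed covariates such as age at diagnosis. The variables $Y$ and $C$ are independent given $(X,Z)$. We observe $X_i$, $Z_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb I_{\{Y_i\le C_i\}}$.

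A *model* is a quadruple $\vartheta=(\kappa,a,b,k)$, where $\kappa\in\mathbb R$ and $a,b,k$ are the coefficients of an operator on $\mathbb T$,
$$L=\sum_{i,j}a_{ij}(x)\partial_i\partial_j+\sum_i b_i(x)\partial_i-k(x),$$
with $a$ symmetric positive definite and $k>0$. Let $\xi$ be the diffusion generated by $L+k$, and set
$$V_\vartheta(u,x)=e^{uL}1(x)=\mathbb E_x\exp\Big(-\int_0^u k(\xi_v)\,dv\Big),\qquad S_\vartheta(t,x)=V_\vartheta(H_\kappa(t),x),$$
where $H_\kappa(t)=\int_0^t(1+\kappa v)^{-1}dv$. We put $S_\vartheta(t,x)=0$ if $1+\kappa t\le0$. Thus the marker at time $t$ is $\xi_{H_\kappa(t)}$, and the hazard given its path is $k(\xi_{H_\kappa(t)})/(1+\kappa t)$. A constant $k$ gives a generalized Pareto distribution.

We write $\mu_\vartheta=-\partial_t\log S_\vartheta$, and define the conditional quantile $q_\vartheta(\varepsilon|x)$ by $S_\vartheta(q_\vartheta(\varepsilon|x),x)=\varepsilon$. The backward equation reads
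$$\mathcal E_\vartheta S_\vartheta=0,\qquad \mathcal E_\vartheta=(1+\kappa t)\partial_t-L. \tag{1}$$

Let $-\lambda$ be the principal eigenvalue of $L$. Let $\phi$ and $\psi$ be the positive eigenfunctions of $L$ and of its adjoint $L^*$, normalized by $\langle\psi,1\rangle=\langle\psi,\phi\rangle=1$. By Lemma 1 below, $S_\vartheta(t,x)\sim\phi(x)e^{-\lambda H_\kappa(t)}$ at the right endpoint. Hence $S_\vartheta(\cdot,x)$ has extreme-value index
$$\gamma_\vartheta=\kappa/\lambda .$$
If $\kappa<0$ the endpoint is $-1/\kappa$. If $\kappa=0$ the hazard tends to the plateau $\lambda$.

Fix $\tau>0$, $M\ge1$, $\alpha\in(0,1]$ and integers $s>m/2$ and $r\ge s+6$. Let $\Theta$ be the set of models such that
$$|\kappa|\le M,\qquad 1+\kappa\tau\ge1/M,\qquad a\ge I/M,\qquad k\ge1/M,$$
and the weak derivatives of $a,b,k$ of orders $0,\dots,r$ are bounded by $M$. This set is compact for the uniform distance between parameters. Let $\Pi$ be the set of functions on $[0,\tau]\times\mathbb T$ which are at least $1/M$ and whose weak derivatives of orders $0,\dots,s+2$ are bounded by $M$.

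We fix $z\in\mathbb R^d$ and assume the following for $z'$ near $z$.

**(M)** $\mathbb P(Y>t\mid X=x,Z=z')=S_{\vartheta(z')}(t,x)$, where $\vartheta(z')\in\Theta$ is within uniform distance $M\|z'-z\|^\alpha$ of $\vartheta(z)$.

**(A1)** The density of $Z$ at $z'$ lies in $[1/M,M]$.

**(A2)** Given $Z=z'$, $X$ has a density $f(\cdot|z')$. The function $\pi(t,x|z')=f(x|z')\,\mathbb P(C\ge t\mid X=x,Z=z')$ belongs to $\Pi$, and converges uniformly to $\pi_0=\pi(\cdot,\cdot|z)$ as $z'\to z$.

The conditions on $Z$ are void when $d=0$. Condition (A2) says nothing about $C$ beyond $\tau$, and allows $C=\tau$. We write $\vartheta_0=\vartheta(z)$ and use the subscript $0$ for the objects attached to it. The conditional extreme-value index given $(X,Z)=(x,z)$ is $\gamma_0$. It depends on $z$, while $x$ affects the tail through the factor $\phi_0(x)$.

## 3 The estimators

For a function or measure $g$ on $\mathbb T$ with Fourier coefficients $g_j$, let $\|g\|_\ell^2=\sum_{j\in\mathbb Z^m}(1+|j|^2)^{\ell}|g_j|^2$. A Dirac mass $\mathrm{Dir}_x$ satisfies $\|\mathrm{Dir}_x\|_{-s}^2=c_s:=\sum_j(1+|j|^2)^{-s}<\infty$. For time-dependent objects we put
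$$\|F\|_*=\sup_{0\le t\le\tau}\|F(t)\|_{-s}.$$

Let $h=h(n)\to0$ with $nh^d\to\infty$. Let $\mathcal I_n=\{i:\|Z_i-z\|\le h\}$, let $N_n$ be its cardinality, and put
$$\rho_n=(nh^d)^{-1/2}+h^\alpha .$$
If $d=0$, all observations are used and we read $h^d=1$, $h^\alpha=0$. Empty averages are zero.

Following the use of cumulative martingale residuals by Lin et al. [18], define
$$\mathbb M_n(t,\vartheta)=\frac1{N_n}\sum_{i\in\mathcal I_n}\big[\delta_i\mathbb I_{\{T_i\le t\}}+\log S_\vartheta(t\wedge T_i,X_i)\big]\mathrm{Dir}_{X_i},\qquad Q_n(\vartheta)=\|\mathbb M_n(\cdot,\vartheta)\|_* .$$
The function $Q_n$ is continuous on $\Theta$. Let $\hat\vartheta_n$ be a measurable minimizer. Our estimators are
$$\hat\gamma_n=\hat\kappa_n/\hat\lambda_n=\gamma_{\hat\vartheta_n}\qquad\text{and}\qquad \hat q_n=q_{\hat\vartheta_n}.$$
No threshold has to be chosen. We do not address the numerical minimization of $Q_n$.

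## 4 Main results

### 4.1 Weak consistency

**Theorem 1.** *Under (M), (A1) and (A2), $\hat\gamma_n\to\gamma_0$ in probability.*

This rests on analytic continuation in time and gives no rate.

### 4.2 Rate of convergence

Let $\mathcal Dg=(\partial_x^\nu g)_{|\nu|\le2}\in\mathbb R^p$, where $p=(m+1)(m+2)/2$, and let
$$J_\vartheta=(\mathcal DS_\vartheta,\ t\,\partial_tS_\vartheta)\in\mathbb R^{p+1}.$$
We call $\vartheta$ *nondegenerate* if, for every $x$, the components of $t\mapsto J_\vartheta(t,x)$ are linearly independent on $(0,\tau)$. We call it *regular* if it is nondegenerate or if $a,b,k$ are real-analytic.

**Proposition 1.** *The nondegenerate models form an open subset of $\Theta$. Moreover, there is a finite-dimensional space $\mathcal P$ of trigonometric polynomials, depending only on $m$, with the following property. If $a,b,k$ are $C^\infty$ and $1+\kappa\tau>0$, then $(\kappa,a,b,k+P)$ is nondegenerate for Lebesgue-almost every $P\in\mathcal P$ such that $k+P>0$.*

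Analytic models need no rank condition. They may have symmetries, irrelevant marker coordinates or a constant $k$. In the last case the data carry no information on $a$ and $b$.

Our central result is deterministic. Put
$$\Delta(\vartheta)=\|S_\vartheta-S_0\|_*\qquad\text{and}\qquad\beta=\frac{r-s-2}{r+s}.$$

**Theorem 2.** *Let $\vartheta_0\in\Theta$ be regular. There is a constant $c$ such that, for every $\vartheta\in\Theta$, regular or not:*

1. *$|\gamma_\vartheta-\gamma_0|\le c\,\Delta(\vartheta)$;*
2. *if $\gamma_0\le0$, then $|\kappa-\kappa_0|+|\lambda-\lambda_0|\le c\,\Delta(\vartheta)$;*
3. *for all $x\in\mathbb T$ and $\varepsilon\in(0,1/2]$,*
$$\Big|\log\frac{q_\vartheta(\varepsilon|x)}{q_0(\varepsilon|x)}\Big|\le c\,\Delta(\vartheta)^\beta\log(1/\varepsilon).$$

**Theorem 3.** *Assume (M), (A1), (A2) and that $\vartheta_0$ is regular. Then*
$$\hat\gamma_n-\gamma_0=O_{\mathbb P}(\rho_n)\qquad\text{and}\qquad \sup_{x\in\mathbb T}\ \sup_{0<\varepsilon\le1/2}\frac1{\log(1/\varepsilon)}\Big|\log\frac{\hat q_n(\varepsilon|x)}{q_0(\varepsilon|x)}\Big|=O_{\mathbb P}(\rho_n^\beta).$$
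*The endpoint, if $\gamma_0<0$, and the hazard plateau, if $\gamma_0=0$, are estimated at rate $\rho_n$ by $-1/\hat\kappa_n$ and $\hat\lambda_n$ respectively.*

The rate $\rho_n$ is $n^{-1/2}$ when $d=0$, and of order $n^{-\alpha/(2\alpha+d)}$ when $h=n^{-1/(2\alpha+d)}$. The exponent $\beta$ tends to $1$ as $r$ grows. The constants depend on $\vartheta_0$ and $\tau$. We do not claim uniformity over $\vartheta_0\in\Theta$, and we do not know whether regularity can be dropped.

Removing the censoring would not improve the rate for $\gamma_0$. Indeed, suppose that $\kappa_0\ne0$ and that adding a small positive constant to $k_0$ keeps the model in $\Theta$. Compare $\vartheta(\cdot)\equiv\vartheta_0$ with the family in which $k_0$ is replaced by $k_0+(\eta-\|z'-z\|^\alpha)_+$, where $\eta=n^{-\alpha/(2\alpha+d)}$. This increases $\lambda_0$ by $\eta$. The hazards differ by a factor $1+O(\eta)$ on a covariate set of probability $O(\eta^{d/\alpha})$, so the Kullback–Leibler divergence between the uncensored samples is $O(n\eta^{2+d/\alpha})=O(1)$. No estimator has error $o_{\mathbb P}(\eta)$ under both laws.

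### 4.3 Asymptotic normality

We add a one-step correction to $\hat\gamma_n$. For a nondegenerate $\vartheta$, let $\zeta(t)=t(\tau-t)$ and define
$$\Gamma_\vartheta(x)=\int_0^\tau\zeta J_\vartheta J_\vartheta^\top dt,\qquad w_\vartheta=\frac{\zeta}{\lambda}\,J_\vartheta^\top\,\Gamma_\vartheta^{-1}\begin{pmatrix}-\gamma_\vartheta\,\psi\,\mathcal D\phi\\ 1\end{pmatrix},\qquad K_\vartheta(t,x)=\int_t^\tau S_\vartheta\,\mathcal E_\vartheta^*w_\vartheta\,dv,$$
where $\mathcal E_\vartheta^*w=-\partial_t[(1+\kappa t)w]-L^*w$. Put $K_\vartheta=0$ for the other models.

Let $\mathbb A_n(t)=N_n^{-1}\sum_{i\in\mathcal I_n}\mathbb I_{\{T_i\ge t\}}\mathrm{Dir}_{X_i}$, and let $\hat\pi_n$ minimize $\int_0^\tau\|\mathbb A_n-\pi S_{\hat\vartheta_n}\|_{-s}\,dt$ over $\pi\in\Pi$. Set
$$\tilde\gamma_n=\hat\gamma_n+\int_0^\tau\big\langle \hat W_n(t,\cdot),\,\mathbb M_n(dt,\hat\vartheta_n)\big\rangle,\qquad \hat W_n=\frac{K_{\hat\vartheta_n}}{\hat\pi_nS_{\hat\vartheta_n}} .$$

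**Theorem 4.** *Assume (M), (A1), (A2) and that $\vartheta_0$ is nondegenerate. If $d\ge1$, assume also that $nh^{d+2\alpha}\to0$. Then, whatever the sign of $\gamma_0$,*
$$\sqrt{N_n}\,(\tilde\gamma_n-\gamma_0)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma^2=\int_0^\tau\!\!\int_{\mathbb T}\frac{K_0^2\,\mu_0}{\pi_0S_0}\,dx\,dt\in(0,\infty).$$
*The plug-in estimator of $\sigma^2$ is consistent.*

## 5 The role of the covariate

Since $\gamma_0$ does not depend on $x$, it might seem harmless to discard the marker. It is not, even when the model is known up to an additive constant in $k$.

**Theorem 5.** *Let $d=0$, $m\ge4$ and $C=\tau$, and fix $\kappa\neq0$ with $1+\kappa\tau>0$. There are a real-analytic model $(\kappa,a,b,k)$ and a positive real-analytic density $g$ with the following property. Let $\mathbb P_{\eta,f}$ correspond to the model $(\kappa,a,b,k-\eta)$, whose index is $\gamma(\eta)$, and to the density $f$ of $X$. For every neighborhood $\mathcal U$ of $(0,g)$ in $\mathbb R\times C^\infty(\mathbb T)$ and every $\theta>0$,*
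$$\liminf_{n\to\infty}\ \inf_{\check\gamma_n}\ \sup_{(\eta,f)\in\mathcal U}\mathbb P_{\eta,f}\big(|\check\gamma_n-\gamma(\eta)|>n^{-\theta}\big)\ge\frac12 .$$
*The infimum is over estimators based on $(T_i,\delta_i)_{i\le n}$ alone, and the supremum is over pairs for which $\mathbb P_{\eta,f}$ is defined.*

When $X$ is recorded, this family is a smooth one-parameter model for $Y$ given $X$. Theorem 3 shows that the rate $n^{-1/2}$ then persists, at each member close to $(0,g)$, even if $\kappa$, $a$, $b$ and $k$ are all unknown.

## 6 Proofs

The symbol $\lesssim$ hides constants which may depend on $\vartheta_0,m,s,r,M,\tau$, but not on $\vartheta$, $n$, $x$, $\varepsilon$ or time. We repeatedly use the bound $\|gF\|_{-\ell}\lesssim\|g\|_{C^\ell}\|F\|_{-\ell}$ for $\ell\in\{s,s+2\}$.

The first lemma collects standard facts.

**Lemma 1.** *The following hold for $\vartheta\in\Theta$, with $V=V_\vartheta$.*

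1. *Both $\lambda$ and $-\partial_uV/V$ lie in $[1/M,M]$. The functions $\phi,\psi$ are bounded in $C^{r-1}$ uniformly on $\Theta$, and $\phi\gtrsim1$.*
2. *$V\gtrsim e^{-\lambda u}$, and $|\partial_u^i\partial_x^\nu V|\lesssim e^{-\lambda u}$ for $2i+|\nu|\le r$.*
3. *As $u\to\infty$, $e^{\lambda u}V\to\phi$ and $e^{\lambda u}\partial_uV\to-\lambda\phi$, uniformly in $x$.*
4. *The map $u\mapsto V(u,\cdot)$ is real-analytic from $(0,\infty)$ to $C(\mathbb T)$.*
5. *The number $\lambda$ and the restrictions of $S_\vartheta,\mu_\vartheta$ to $[0,\tau]\times\mathbb T$ are Lipschitz in $\vartheta$ for the uniform distances. On that set, the derivatives of $S_\vartheta$ with $2i+|\nu|\le r-2$ depend continuously on $\vartheta$ in the uniform norm. So do $\phi$ and $\psi$ in $C^{r-2}$.*

**Proof of Lemma 1.** The Krein–Rutman theorem gives the existence and uniqueness of $(\lambda,\phi,\psi)$. We have $\lambda=\langle\psi,k\rangle$ and $-\partial_uV=e^{uL}k$. These identities, Harnack's inequality and the elliptic Schauder estimates [12] give the first statement.

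The maximum principle places $V$ between two constant multiples of $e^{-\lambda u}\phi$. The parabolic Schauder estimates [17], on $[0,1]$ and on the intervals $[u-1,u]$, then give the second statement.

Apply Doeblin's theorem to the diffusion generated by $g\mapsto\phi^{-1}(L+\lambda)(\phi g)$, whose invariant density is $\phi\psi$. It gives $e^{\lambda u}e^{uL}g\to\langle\psi,g\rangle\phi$ uniformly. Taking $g=1$ and $g=k$ proves the third statement. The fourth holds because $e^{uL}$ is an analytic semigroup on $L^2$ [20] which maps $L^2$ boundedly into $C(\mathbb T)$ for $u>0$.

For any two models in $\Theta$,
$$(\lambda_0-\lambda)\langle\psi,\phi_0\rangle=\langle\psi,(L-L_0)\phi_0\rangle, \tag{2}$$
and $e^{uL}g-e^{uL_0}g=\int_0^ue^{(u-v)L}(L-L_0)e^{vL_0}g\,dv$. With $g=1$ and $g=k_0$, this gives the Lipschitz properties. The remaining claims follow from the bounds above, the Arzelà–Ascoli theorem and uniqueness. ∎

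The next lemma contains the stochastic part of the argument. Let
$$M_i(t)=\delta_i\mathbb I_{\{T_i\le t\}}-\int_0^{t\wedge T_i}\mu_{\vartheta(Z_i)}(v,X_i)\,dv,\qquad \mathbb M_n^0=\frac1{N_n}\sum_{i\in\mathcal I_n}M_i\,\mathrm{Dir}_{X_i}.$$
Let $\bar\pi_n=N_n^{-1}\sum_{i\in\mathcal I_n}\pi(\cdot,\cdot|Z_i)$, which lies in the convex set $\Pi$ when $N_n\ge1$, and let
$$B_n(t,\vartheta)=\int_0^t(\mu_\vartheta-\mu_0)\,\bar\pi_nS_0\,dv .$$

**Lemma 2.** *Under (M), (A1) and (A2), $\|\mathbb M_n^0\|_*=O_{\mathbb P}(\rho_n)$ and, uniformly in $\vartheta\in\Theta$,*
$$\|\mathbb M_n(\cdot,\vartheta)-\mathbb M_n^0+B_n(\cdot,\vartheta)\|_*\lesssim h^\alpha+O_{\mathbb P}(\rho_n)\sup_{t\le\tau}\|\mu_\vartheta-\mu_0\|_{C^s}. \tag{3}$$
*Moreover, $Q_n(\hat\vartheta_n)$, $\|B_n(\cdot,\hat\vartheta_n)\|_*$ and $\Delta(\hat\vartheta_n)$ are all $O_{\mathbb P}(\rho_n)$.*

**Proof of Lemma 2.** By (A1), $N_n$ is of exact order $nh^d$ in probability. We condition on $Z_1,\dots,Z_n$. Each $M_i$ is a martingale in a filtration for which $X_i$ is known at time $0$, and $\mathbb EM_i(\tau)^2\le1$. Doob's inequality, applied to each Fourier coefficient, gives $\mathbb E\|\mathbb M_n^0\|_*^2\le4c_s/N_n$.

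By (M) and Lemma 1, $\|\mathbb M_n(\cdot,\vartheta_0)-\mathbb M_n^0\|_*\lesssim h^\alpha$. Furthermore,
$$\mathbb M_n(t,\vartheta)=\mathbb M_n(t,\vartheta_0)-\int_0^t(\mu_\vartheta-\mu_0)\,\mathbb A_n\,dv .$$
The mean of $\mathbb A_n(v)$ has a density within $O(h^\alpha)$ of $\bar\pi_nS_0$, and its variance for the norm $\|\cdot\|_{-s}$ is at most $c_s/N_n$. Hence
$$\int_0^\tau\|\mathbb A_n-\bar\pi_nS_0\|_{-s}\,dv=O_{\mathbb P}(\rho_n), \tag{4}$$
which proves (3).

Since $Q_n(\hat\vartheta_n)\le Q_n(\vartheta_0)=O_{\mathbb P}(\rho_n)$, and $\mu_\vartheta$ is bounded in $C^s$, (3) gives the bound on $B_n(\cdot,\hat\vartheta_n)$. Finally, differentiating $S_\vartheta/S_0$ in time shows that
$$(S_0-S_\vartheta)(t)=S_0(t)\int_0^t\frac{S_\vartheta}{\bar\pi_nS_0^2}(v)\,B_n(dv,\vartheta). \tag{5}$$
The integrand and its time derivative are bounded in $C^s$. Integration by parts gives $\Delta(\vartheta)\lesssim\|B_n(\cdot,\vartheta)\|_*$. ∎

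**Proof of Theorem 1.** Suppose that $\Delta(\vartheta)=0$. By analyticity in time, $S_\vartheta(\cdot,x)=S_0(\cdot,x)$ up to the smaller of their endpoints. Each function is positive before its own endpoint and tends to $0$ there. The two distributions are therefore equal, and $\gamma_\vartheta=\gamma_0$.

Since $\Delta$ and $\gamma$ are continuous on the compact set $\Theta$, it follows that $\gamma_\vartheta\to\gamma_0$ whenever $\Delta(\vartheta)\to0$. Lemma 2 concludes the proof. ∎

To prove Theorem 2, we express the derivatives of $V_0$ at all late times through finitely many averages taken during the follow-up. We start with a division lemma. Let $\Omega_\eta=\{x+iy:x\in\mathbb T,\ |y|_\infty<\eta\}$. This is a product of annuli, hence a Stein manifold.

**Lemma 3.** *Let $F_1,F_2,\dots$ be holomorphic maps from $\Omega_{3\eta}$ to $\mathbb C^{p'}$. There are $l_0$ and $c$ with the following property. If $F$ is a uniform limit on $\Omega_{3\eta}$ of linear combinations of the $F_l$, then $F=\sum_{l\le l_0}g_lF_l$ on $\Omega_{2\eta}$, where the $g_l$ are holomorphic and $\sup_{\Omega_\eta}|g_l|\le c\sup_{\Omega_{2\eta}}|F|$.*

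**Proof of Lemma 3.** We use three classical results on the sheaf $\mathcal O$ of holomorphic functions; see [14] and [15, Chapters VI–VII].

- A finitely generated subsheaf of $\mathcal O^{p'}$ is coherent, and an increasing sequence of coherent subsheaves is stationary over every compact set.
- The sections of a coherent subsheaf of $\mathcal O^{p'}$ form a closed space for locally uniform convergence.
- On a Stein manifold, every section of the subsheaf generated by finitely many global sections is a combination of them with global holomorphic coefficients. This is a consequence of Cartan's Theorem B.

By the first result, there is $l_0$ such that, over $\Omega_{2\eta}$, every $F_l$ is a section of the sheaf $\mathcal F$ generated by $F_1,\dots,F_{l_0}$. By the second, $\mathcal F(\Omega_{2\eta})$ is a Fréchet space containing $F$. By the third, the map $(g_l)\mapsto\sum_lg_lF_l$ from $\mathcal O(\Omega_{2\eta})^{l_0}$ to $\mathcal F(\Omega_{2\eta})$ is onto.

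This map is therefore open. The image of $\{\max_l\sup_{\Omega_\eta}|g_l|<1\}$ thus contains all sections that are small enough on some compact subset of $\Omega_{2\eta}$. Homogeneity gives the bound. ∎

We now use the time variable $u=H_{\kappa_0}(t)$. Put $u_1=H_{\kappa_0}(\tau)$ and $\chi(u)=\int_0^ue^{-\kappa_0v}dv$, so that $t\,\partial_t=\chi\,\partial_u$. Define
$$F^0=\mathcal DV_0,\quad \omega^0(u)=e^{-\lambda_0u},\qquad F^1=(\mathcal DV_0,\ \chi\,\partial_uV_0),\quad \omega^1(u)=e^{-\lambda_0u}(1+\chi(u)).$$
Thus $F^1$ is $J_0$ written in the variable $u$.

**Lemma 4.** *Let $\vartheta_0$ be regular and let $(F,\omega)$ be $(F^0,\omega^0)$ or $(F^1,\omega^1)$. There are $\zeta_1,\dots,\zeta_{l_0}\in C_c^\infty(0,u_1)$ and real functions $g_l$ such that, for all $u\ge u_1$,*
$$F(u,x)=\sum_{l\le l_0}g_l(u,x)\int_0^{u_1}\zeta_l(v)F(v,x)\,dv,\qquad \|g_l(u,\cdot)\|_{C^{s+2}}\lesssim\omega(u).$$

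**Proof of Lemma 4.** Write $F_l=\int\zeta_lF\,dv$.

Suppose first that $\vartheta_0$ is nondegenerate. At each $x$, vectors of this form span the whole space. By continuity and compactness, finitely many of them do so at every $x$. Let $G(x)$ be the matrix with these columns and take $g=G^\top(GG^\top)^{-1}F$. The bound follows from Lemma 1, since $r\ge s+4$.

Suppose now that the coefficients are analytic, and let $P=e^{u_1L_0/4}$. Solutions of a uniformly parabolic equation with analytic coefficients are analytic in space at positive times; see for instance [9]. Thus $L^2$ is the union over $j\ge1$ of the sets
$$\{g: Pg\text{ extends holomorphically to }\Omega_{1/j}\text{ with modulus at most }j\}.$$
These sets are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem, there is $\eta>0$ such that $P$ is bounded from $L^2$ to the space $H^\infty(\Omega_{4\eta})$ of bounded holomorphic functions.

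We have $V_0(u)=PV_0(u-u_1/4)$, and the same holds for $\partial_uV_0$. By Lemma 1 and Cauchy's estimates, $u\mapsto F(u,\cdot)$ is a real-analytic map from $(u_1/4,\infty)$ into a finite power of $H^\infty(\Omega_{3\eta})$, with norm $\lesssim\omega(u)$.

Choose a sequence $\zeta_l\in C_c^\infty(u_1/2,u_1)$ which is dense in $L^2(u_1/2,u_1)$. A continuous linear functional that vanishes on every $F_l$ vanishes on $F(u,\cdot)$ for $u\in(u_1/2,u_1)$. By analyticity it does so for all $u>u_1/4$. The Hahn–Banach theorem then shows that each $F(u,\cdot)$ is in the closed linear span of the $F_l$.

We apply Lemma 3, whose constants do not depend on $u$. We take real parts on $\mathbb T$ and bound the derivatives of $g_l$ by Cauchy's estimates. ∎

**Proof of Theorem 2.** Write $\Delta=\Delta(\vartheta)$ and $\bar\Delta=\sup_{t\le\tau}\|S_\vartheta-S_0\|_{C^2}$. The Sobolev embedding $H^{s+2}\subset C^2$ and interpolation between $H^{-s}$ and $H^r$ give
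$$\Delta\lesssim\bar\Delta\lesssim\Delta^\beta. \tag{6}$$

*Step 1: the residual.* We insert the true survival function into the equation of the competing model. In the variable $u$ we have $\mathcal E_\vartheta=(1+(\kappa-\kappa_0)\chi)\partial_u-L$, so that
$$R:=\mathcal E_\vartheta S_0=(\kappa-\kappa_0)\chi\,\partial_uV_0-(L-L_0)V_0=\mathbf c(x)\cdot F^1(u,x). \tag{7}$$
The vector $\mathbf c$ consists of the differences between the parameters of the two models, up to constant factors. It does not depend on time.

By (1), $R=\mathcal E_\vartheta(S_0-S_\vartheta)$ for $u\le u_1$. For a fixed $\zeta_l\in C_c^\infty(0,u_1)$, integration by parts in time gives
$$\Big\|\int\zeta_lR\,du\Big\|_{-s-2}\lesssim\Delta,\qquad \sup_x\Big|\int\zeta_lR\,du\Big|\lesssim\bar\Delta. \tag{8}$$
Taking the scalar product of the identity in Lemma 4 with $\mathbf c(x)$ gives $R(u)=\sum_lg_l(u)\int\zeta_lR\,dv$. Consequently, for all $u\ge u_1$,
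$$\|R(u)\|_{-s-2}\lesssim\Delta\,\omega^1(u),\qquad |R(u,x)|\lesssim\bar\Delta\,\omega^1(u). \tag{9}$$

*Step 2: the index.* We pair $R$ with the eigenfunction $\psi$ of the competing model. Since $L^*\psi=-\lambda\psi$,
$$\langle\psi,R\rangle=(1+(\kappa-\kappa_0)\chi)\langle\psi,\partial_uV_0\rangle+\lambda\langle\psi,V_0\rangle .$$
The function $\psi$ is a probability density bounded in $C^{s+2}$. We divide by $\langle\psi,V_0\rangle\gtrsim e^{-\lambda_0u}$ and use (9) and Lemma 1. As $u\to\infty$,
$$\big|\lambda-(1+(\kappa-\kappa_0)\chi(u))(\lambda_0+o(1))\big|\lesssim\Delta\,(1+\chi(u)). \tag{10}$$

If $\kappa_0>0$, then $\chi(u)\to1/\kappa_0$ and (10) gives $|\lambda-\kappa/\gamma_0|\lesssim\Delta$. Multiplying by $\gamma_0/\lambda$ proves the first statement in this case.

If $\kappa_0\le0$, then $\chi(u)\to\infty$ and (10) gives $|\kappa-\kappa_0|\lesssim\Delta$. It follows that
$$R^0:=(\partial_u-L)V_0=R-(\kappa-\kappa_0)\chi\,\partial_uV_0$$
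also satisfies (8). Now $R^0=-(L-L_0)V_0$ is the scalar product of $F^0$ with a time-independent vector. Lemma 4 for $F^0$ therefore gives, for $u\ge u_1$,
$$\|R^0(u)\|_{-s-2}\lesssim\Delta\,e^{-\lambda_0u},\qquad|R^0(u,x)|\lesssim\bar\Delta\,e^{-\lambda_0u}. \tag{11}$$
Pairing with $\psi$ as before yields $|\lambda-\lambda_0|\lesssim\Delta$. This proves the first two statements.

*Step 3: the quantiles.* Let $E_\kappa(v)=\int_0^ve^{\kappa y}dy$ be the inverse of $H_\kappa$. For $|\kappa|\le M$,
$$0\le\partial_\kappa\log E_\kappa(v)\le v,\qquad 0\le\partial_v\log E_\kappa(v)\le M+1/v. \tag{12}$$
By Lemma 1, $v_\varepsilon=H_\kappa(q_\vartheta(\varepsilon|x))$ lies between $M^{-1}\log(1/\varepsilon)$ and $M\log(1/\varepsilon)$. Hence $|\log q_\vartheta(\varepsilon|x)|\lesssim\log(1/\varepsilon)$ throughout $\Theta$, and we may assume that $\Delta$ is small. If $\kappa_0>0$, Step 2 then gives $\kappa\gtrsim1$.

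Set $\tilde\kappa=\kappa$ if $\kappa_0>0$, and $\tilde\kappa=\kappa_0$ otherwise. In both cases $|\kappa-\tilde\kappa|\lesssim\Delta$, and $H_{\tilde\kappa}/H_{\kappa_0}$ is bounded away from $0$ and $\infty$. Let $\tilde V(v,x)=S_0(E_{\tilde\kappa}(v),x)$ and $v_1=H_{\tilde\kappa}(\tau)$.

For $v\le v_1$, the definition of $\bar\Delta$ and the bound on $\kappa-\tilde\kappa$ give $|\log(V_\vartheta/\tilde V)|\lesssim\bar\Delta$. For $v\ge v_1$, we have
$$|(\partial_v-L)\tilde V|\lesssim\bar\Delta\,\tilde V .$$
This is (9) if $\kappa_0>0$, since $\chi$ is then bounded, and it is (11) otherwise. For a large enough constant $c$, the functions $\tilde Ve^{\pm c\bar\Delta(1+v)}$ are thus a supersolution and a subsolution of $\partial_v-L$ on $[v_1,\infty)$, and they enclose $V_\vartheta$ on $[0,v_1]$. By the maximum principle,
$$|\log(V_\vartheta/\tilde V)(v,x)|\lesssim\bar\Delta\,(1+v)\qquad\text{for all }v\ge0 .$$

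Take $v=\tilde v_\varepsilon:=H_{\tilde\kappa}(q_0(\varepsilon|x))$, which is of exact order $\log(1/\varepsilon)$. We have $\tilde V(\tilde v_\varepsilon,x)=\varepsilon=V_\vartheta(v_\varepsilon,x)$ and $-\partial_v\log V_\vartheta\ge1/M$. Therefore $|v_\varepsilon-\tilde v_\varepsilon|\lesssim\bar\Delta\log(1/\varepsilon)$. The two quantiles are $E_\kappa(v_\varepsilon)$ and $E_{\tilde\kappa}(\tilde v_\varepsilon)$, so (12) and (6) prove the third statement. ∎

**Proof of Theorem 3.** Apply Theorem 2 with $\vartheta=\hat\vartheta_n$ and use Lemma 2. ∎

**Proof of Theorem 4.** We first linearize $\gamma_\vartheta$. By (7) and (1),
$$\Gamma_0\,\mathbf c=\int_0^\tau\zeta J_0\,\mathcal E_\vartheta(S_0-S_\vartheta)\,dt .$$
Since $\zeta$ vanishes at $0$ and $\tau$, integration by parts gives $\|\mathbf c\|_{-s-2}\lesssim\Delta$. By compactness, $\Delta\to0$ therefore implies $\vartheta\to\vartheta_0$, and so $\psi\to\psi_0$ in $C^{s+2}$. From (2),
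$$\lambda_0-\lambda=\langle\psi_0,(L-L_0)\phi_0\rangle+o(\Delta)=O(\Delta).$$
The definition of $w_0$ and (7) give
$$\iint w_0\,\mathcal E_\vartheta S_0\,dx\,dt=\frac{\kappa-\kappa_0+\gamma_0\langle\psi_0,(L-L_0)\phi_0\rangle}{\lambda_0}.$$
As $\gamma_\vartheta-\gamma_0=[\kappa-\kappa_0+\gamma_0(\lambda_0-\lambda)]/\lambda$, the right-hand side is $\gamma_\vartheta-\gamma_0+o(\Delta)$. The left-hand side equals $\iint(\mathcal E_\vartheta^*w_0)(S_0-S_\vartheta)$, and $\mathcal E^*_\vartheta w_0\to\mathcal E_0^*w_0$ in $C^s$, uniformly in time. Thus
$$\gamma_\vartheta-\gamma_0=\iint(\mathcal E_0^*w_0)(S_0-S_\vartheta)\,dx\,dt+o(\Delta). \tag{13}$$
By (5) and Fubini's theorem,
$$\hat\gamma_n-\gamma_0=\int_0^\tau\Big\langle\frac{K_0S_{\hat\vartheta_n}}{\bar\pi_nS_0^2},\,B_n(dt,\hat\vartheta_n)\Big\rangle+o_{\mathbb P}(\rho_n). \tag{14}$$

Next, $\hat\vartheta_n\to\vartheta_0$ in probability. By (4) and (A2), the criterion defining $\hat\pi_n$ tends to $0$ at $\pi_0$. Since $\Pi$ is compact in $C^{s+1}$, both $\hat\pi_n$ and $\bar\pi_n$ converge in probability to $\pi_0$ in $C^{s+1}$.

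By Lemma 1 and $r\ge s+6$, the map $\vartheta\mapsto K_\vartheta$ is continuous at $\vartheta_0$ with values in $\mathcal W=C^1([0,\tau];C^s(\mathbb T))$. Hence $\hat W_n$ and the integrand in (14) both converge in probability, in $\mathcal W$, to $W_0=K_0/(\pi_0S_0)$. This also proves the consistency of the plug-in variance.

For a path $B$ of finite variation with $B(0)=0$, integration by parts gives $|\int_0^\tau\langle W,dB\rangle|\lesssim\|W\|_{\mathcal W}\|B\|_*$. By Lemma 2, we may therefore replace both integrands by $W_0$ at a cost $o_{\mathbb P}(\rho_n)$. The right-hand side of (3) is $o_{\mathbb P}(\rho_n)$ at $\hat\vartheta_n$, so the terms involving $B_n$ cancel and
$$\tilde\gamma_n-\gamma_0=\frac1{N_n}\sum_{i\in\mathcal I_n}\int_0^\tau W_0(t,X_i)\,dM_i(t)+o_{\mathbb P}(N_n^{-1/2}).$$
Given the $Z_i$, the summands are independent, centered and uniformly bounded. Their variances are $\iint W_0^2\,\mu_{\vartheta(Z_i)}S_{\vartheta(Z_i)}\pi(\cdot,\cdot|Z_i)$, which tend to $\sigma^2$ uniformly in $i\in\mathcal I_n$.

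It remains to check that $\sigma^2>0$. Otherwise $K_0=0$, so $\mathcal E_0^*w_0=0$, and (13) gives $\gamma_\vartheta-\gamma_0=o(\Delta)$. This fails when only $\kappa$ is varied, because then $\Delta\lesssim|\kappa-\kappa_0|=\lambda_0|\gamma_\vartheta-\gamma_0|$. Lyapunov's central limit theorem concludes the proof. ∎

**Proof of Theorem 5.** Let
$$A=\sum_{i\le3}\partial_i^2+\sqrt2\sum_{i\ge4}\partial_i^2,\qquad g(x)=\sum_{j\in\mathbb Z^m}2^{-|j|_1}e^{ij\cdot x},\qquad Lv=g^{-1}A(gv)-\lambda v .$$
The function $g$ is a product of Poisson kernels, hence a positive analytic density. We take $\lambda$ so large that $k=\lambda-Ag/g\ge2$. Then $V=e^{-\lambda u}g^{-1}e^{uA}g$ and $\gamma(\eta)=\kappa/(\lambda-\eta)$. Under $\mathbb P_{\eta,g}$, the variable $H_\kappa(Y)$ is exponential with rate $\lambda-\eta$.

By Legendre's three-square theorem, the spectrum of $-A$ contains $4i+1+\sqrt2\,j^2$ for all integers $i,j\ge0$. By Weyl's theorem, the numbers $\sqrt2\,j^2$ are dense modulo $4$. The distance from $y$ to this spectrum therefore tends to $0$ as $y\to\infty$.

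Put $u_1=H_\kappa(\tau)$ and $c=1/(3e^2u_1)$. Fix $\omega\in(0,1/2)$ with $2\omega\log(2e/\omega)<\theta/4$, and let
$$\eta=n^{-\theta/2},\qquad N=\lceil2\log n\rceil,\qquad N'=\lceil\omega N\rceil,\qquad y_l^0=c\,l(l+N')/N\quad(1\le l\le N).$$
Then $y_l^0\ge c\omega l$ and $|y_i^0-y_l^0|\ge c\omega|i-l|$. For a large fixed $\Lambda\ge1$, we can choose eigenvalues $y_l$ of $-A$ with $|y_l-\Lambda-y_l^0|\le c\omega/4$. Let $\cos(j_l\cdot x)$ be corresponding eigenfunctions, and set $y_0=0$, $j_0=0$.

Let $\Sigma$ be a sum of independent exponential variables with rates $y_l+\eta$, $0\le l\le N$. Then
$$\mathbb P(\Sigma>u)=\sum_{l=0}^Nc_le^{-(y_l+\eta)u},\qquad c_l=\prod_{i\ne l}\frac{y_i+\eta}{y_i-y_l},\qquad\sum_lc_l=1 .$$
For large $n$ all rates are at most $3cN$, so that
$$\mathbb P(\Sigma\le u_1)\le\frac{(3cNu_1)^N}{N!}\le e^{-N}\le n^{-2}. \tag{15}$$

For distinct $i,l\ge1$, we have $y_i+\eta\le y_i^0(1+O(1/i))$ and $|y_i-y_l|\ge|y_i^0-y_l^0|\,(1-1/(2|i-l|))$. Moreover,
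$$\prod_{1\le i\le N,\ i\ne l}\frac{y_i^0}{|y_i^0-y_l^0|}=\frac{2l+N'}{l+N'}\,\frac{\binom Nl\binom{l+N'}l}{\binom{N+N'+l}l}\le2\binom{N+N'}{N'}\le2(2e/\omega)^{N'} .$$
The factor $i=0$ of $c_l$ has modulus at most $\eta$. It follows that $|c_l|\le n^{-\theta/4+o(1)}$, uniformly in $1\le l\le N$. Since $|j_l|_1=O(\sqrt{\log n})$, the function
$$f_n(x)=g(x)\sum_{l=0}^Nc_l\,2^{|j_l|_1}\cos(j_l\cdot x)$$
tends to $g$ in $C^\infty$. Its integral is $\sum_lc_l=1$, so it is a density for large $n$.

Under $\mathbb P_{0,f_n}$, the survival function of $H_\kappa(Y)$ is
$$\langle f_n,V(u)\rangle=e^{-\lambda u}\sum_lc_le^{-y_lu}=e^{-(\lambda-\eta)u}\,\mathbb P(\Sigma>u).$$
This is the law of the minimum of $\Sigma$ and an independent exponential variable with rate $\lambda-\eta$. By (15) and coupling, the laws of $(T_i,\delta_i)_{i\le n}$ under $\mathbb P_{0,f_n}$ and $\mathbb P_{\eta,g}$ are within $1/n$ in total variation. For large $n$, both pairs lie in $\mathcal U$ and their indices differ by more than $2n^{-\theta}$. The two error probabilities of any estimator then sum to at least $1-1/n$. ∎

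**Proof of Proposition 1.** A model is nondegenerate if and only if $\Gamma_\vartheta(x)$ is invertible for every $x$. This matrix is continuous in $(\vartheta,x)$, which proves openness.

Now let the coefficients be smooth and put $U_j=\partial_t^jS_\vartheta(0,\cdot)$. By (1), $U_1=-k$ and $U_{j+1}=(L-j\kappa)U_j$. Let $A_x=\sum_{i,l}a_{il}(x)\partial_i\partial_l$, with coefficients frozen at $x$. By induction, for $j\ge1$,
$$\partial^\nu U_j(x)=-\partial^\nu A_x^{j-1}k(x)+\text{a polynomial in the derivatives of }k\text{ at }x\text{ of order less than }2j-2+|\nu|. \tag{16}$$

Suppose that the model is degenerate. Then there are a point $x$ and a unit vector $e=((e_\nu)_{|\nu|\le2},e_*)$ such that $e\cdot J_\vartheta(t,x)=0$ for all $t\in[0,\tau]$. Differentiating $j$ times at $t=0$ gives
$$\Phi_j:=\mathcal Q_jU_j(x)=0,\qquad \mathcal Q_j=\sum_{|\nu|\le2}e_\nu\partial^\nu+je_* .$$
For a given $e$, the operator $\mathcal Q_j$ vanishes for at most one $j$. For any other $j$, let $o_j\in\{0,1,2\}$ be its order. By (16), $\Phi_j$ involves the derivatives of $k$ up to order $2j-2+o_j$. Its dependence on those of top order is a nonzero linear form, because a product of nonzero symbols is nonzero.

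These top orders are distinct for distinct odd $j$. Among the first $m+p+2$ odd values of $j$, at least $m+p+1$ of the $\Phi_j$ thus have linearly independent gradients with respect to the derivatives of $k$ at $x$.

Let $\mathcal P$ be the space of trigonometric polynomials of degree at most $4(m+p+2)$. Its elements can match any prescribed derivatives up to that order at any point. Replace $k$ by $k+P$ and view these $\Phi_j$ as smooth functions of $(P,x,e)\in\mathcal P\times\mathbb T\times\mathbb S^p$. Their common zero set is locally contained in a submanifold of codimension $m+p+1$, that is, of dimension $\dim\mathcal P-1$. Its projection on $\mathcal P$ has measure zero and contains every $P$ for which the model is degenerate. ∎
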